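# Control of SIR Epidemics by Overestimation: A Short Proof of the Threshold and Dominance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study isolation strategies that keep the infected proportion in a susceptible-infected-removed (SIR) model below a threshold. She, Xin, Sundaram and Paré analyzed a three-stage strategy that uses upper bounds on the states and the transmission rate, and a lower bound on the removal rate. They showed that it respects the threshold and isolates at least as much as the optimal strategy at every instant. We give a short, self-contained proof. Once the conservative strategy starts, its infection level cannot rise, whereas the optimal infection level cannot fall before herd immunity. One constant therefore separates the two levels, and the theorem follows. Neither this argument nor the original one concerns the upper bound on the isolation rate. We show separately that, in an outbreak where this bound admits the optimal strategy, clipping the input preserves both guarantees. We also derive the accompanying parameter estimation bound directly, for held inputs and nonnegative samples.

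## 1 Introduction

A basic task in epidemic mitigation is to keep infections below a prescribed level at the least cost. For the SIR model [1] with isolation as the input, Acemoglu et al. [2] found the solution: wait until the threshold is reached, hold the infection level there, and stop at herd immunity. Miclo et al. [3] and Avram et al. [4] studied related problems in which the input lowers the transmission rate. Optimal interventions require accurate information, and Morris et al. [5] showed that small timing errors can raise the peak considerably. Recent work addresses uncertainty through control barrier functions [6].

She et al. [7], extending [8], handle uncertainty by running the strategy of [2] on pessimistic estimates. Their main theorem [7, Theorem 3] states that the resulting input $\hat u$ keeps the infection level below the threshold and satisfies $\hat u(t)\ge u^*(t)$ for all $t\ge0$, where $u^*$ is the optimal input. The only proofs we know are those in [7] and [8]. Both divide time into five intervals and order three herd immunity times by importing a minimum-time lemma from [2]. Both then compare the susceptible states starting from the optimal switching time, which requires a further comparison at that time.

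In this work, we start the comparison at the moment the *conservative* strategy switches on. The two trajectories still agree at that moment, and their infection levels then lie on opposite sides of their common value. Our contributions are as follows.

- We prove the main theorem of [7] from the model equations alone (Theorem 2). The proof needs no auxiliary lemma and no comparison of herd immunity times. The order of those times becomes a consequence (Corollary 1).
- We treat the constraint $u\le\bar u$, which the proof in [7] does not check. If an outbreak occurs and $u^*\le\bar u$, the clipped strategy is feasible and dominates $u^*$. It also leaves at least as many individuals susceptible at all times (Theorem 3).
- We obtain the estimation bound of [7, Theorem 1], for held inputs and nonnegative samples, without an external discretization result (Theorem 1).

Our argument for the infection threshold is in substance that of [7,8]. Those papers also use the fact that a lower infection level gives a higher susceptible level. The simplification lies in the proof of $\hat u\ge u^*$.

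Section 2 formulates the problems, Section 3 treats estimation, Section 4 treats control, and Section 5 concludes. The proof of the main theorem uses only (2) and the definitions in Sections 4.1 and 4.2.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and we set $\inf\emptyset=\infty$. Starred states are generated by $u^*$. Unstarred states are the true states under the other input being considered, with the same initial condition. Differential relations hold almost everywhere.

## 2 Problem Formulation

In this section, we describe the model, the control problem, and the questions to be answered.

### 2.1 Isolation Model

The susceptible, infected, and removed proportions obey

$$
\dot S=-\beta SI,\qquad \dot I=(\beta S-\gamma-u)I,\qquad \dot R=(\gamma+u)I, \tag{1}
$$

where $\beta,\gamma>0$. The isolation rate $u$ is nonnegative, measurable, and locally bounded. We abbreviate (1) as $\dot x=f(x,u)$ with $x=[S\ I\ R]^\top$. The initial proportions are nonnegative and sum to one, with $S(0),I(0)>0$. For $0\le a\le t$, integration gives

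$$
S(t)=S(a)\,e^{-\beta\int_a^t I},\qquad I(t)=I(a)\,e^{\int_a^t(\beta S-\gamma-u)}. \tag{2}
$$

Hence, $S$ and $I$ remain positive, $S$ is strictly decreasing, and $x$ remains in the unit simplex.

### 2.2 Optimal Control Problem

Given a threshold $\bar I\ge I(0)$ and an input bound $\bar u$, the problem is

$$
\min_u\ J(u)=\int_0^\infty u(t)\,dt\quad\text{subject to (1)},\quad I(t)\le\bar I,\quad 0\le u(t)\le\bar u\quad\text{for all } t\ge0. \tag{3}
$$

An input is *feasible* if it satisfies these constraints.

### 2.3 Problem Statement

**Problem 1 (Estimation).** How accurately do noisy samples determine $\beta$ and $\gamma$?

**Problem 2 (Threshold and Dominance).** Why does a strategy based on overestimates respect $\bar I$ and dominate the optimal input, and at what cost?

**Problem 3 (Saturation).** Do these guarantees survive when the strategy requests more than $\bar u$?

## 3 Parameter Estimation

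In this section, we bound the error of the estimator in [7]. Section 4 does not depend on how the parameter bounds are obtained.

Fix a step $h>0$ and distinct times $i,j\ge0$. The samples are $\tilde S=S+v_S$ and $\tilde I=I+v_I$, with errors at most $v_{\max}$ in absolute value at the times $i,\ i+h,\ j,\ j+h$. Let $\Theta=[\beta\ \ \gamma]$, and define

$$
l(t)=\tilde I(t+h)-\tilde I(t)+hu(t)\tilde I(t),\qquad z(t)=\big[\tilde S(t)\tilde I(t)\ \ \ {-\tilde I(t)}\big]^\top,
$$

together with $L=[l(i)\ \ l(j)]$ and $Z=[z(i)\ \ z(j)]$. When $Z$ is invertible, the least squares estimate is $\hat\Theta=LZ^{-1}/h$.

Let $u_{\max}$, $x_{\max}$, and $f_{\max}$ be the maxima of $u$, $\|x\|$, and $\|f(x,u)\|$ over the times $i$ and $j$. For any $r>0$, set

$$
\begin{aligned}
\zeta&=4\beta(x_{\max}+r)+2u_{\max}+2\gamma,\\
c&=2u_{\max}+2\gamma+\beta\big(\tilde S(i)+\tilde S(j)+\tilde I(i)+\tilde I(j)+2v_{\max}\big).
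\end{aligned}
$$

**Theorem 1** ([7, Theorem 1]). *Suppose that $u$ is constant on each of $[i,i+h)$ and $[j,j+h)$, the samples at $i$ and $j$ are nonnegative, $Z$ is invertible, and $h<1/\zeta$. Then*

$$
\|\hat\Theta-\Theta\|\le b:=\frac{1}{\sqrt{\lambda_{\min}(ZZ^\top)}}\left(\frac{2h\zeta f_{\max}}{1-\zeta h}+\frac{4v_{\max}}{h}+c\,v_{\max}\right).
$$

**Proof.** Let $p=\beta SI$ and $q=(\gamma+u)I$. For $t\in\{i,j\}$, we have $l(t)-h\Theta z(t)=\varepsilon(t)+w(t)$, where

$$
\begin{aligned}
\varepsilon(t)&=\int_t^{t+h}\big[(p(s)-p(t))-(q(s)-q(t))\big]\,ds,\\
w(t)&=v_I(t+h)-v_I(t)+h\big[(u+\gamma)v_I-\beta(\tilde Sv_I+\tilde Iv_S-v_Sv_I)\big](t).
\end{aligned}
$$

The triangle inequality gives $|w(i)|+|w(j)|\le4v_{\max}+hc\,v_{\max}$.

Since $-p$ and $q$ are components of $f$, we have $p(t),q(t)\le f_{\max}$. On $(t,t+h)$, the logarithmic derivatives of $p$ and $q$ are $\beta S-\beta I-\gamma-u$ and $\beta S-\gamma-u$. Both are bounded in absolute value by $\beta+\gamma+u_{\max}$, which is at most $\zeta/2$ because $x_{\max}\ge1/\sqrt3$. Using $e^a\le1/(1-a)$ for $a<1$, we obtain

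$$
|\varepsilon(t)|\le2hf_{\max}\big(e^{\zeta h/2}-1\big)\le\frac{h^2\zeta f_{\max}}{1-\zeta h}.
$$

The result follows from $\hat\Theta-\Theta=(L-h\Theta Z)Z^{-1}/h$ and $\|Z^{-1}\|=\lambda_{\min}(ZZ^\top)^{-1/2}$. $\square$

Theorem 1 answers Problem 1. The split into two errors follows [7], where nonnegativity of the samples is used implicitly. The bound on $\varepsilon$ replaces the Jacobian estimate and the appeal to [9] made there, and it gives the explicit step threshold $1/\zeta$.

## 4 Control of Epidemic Spread

In this section, we define the two strategies and prove the main theorem. We then consider cost and saturation.

### 4.1 Optimal Control Strategy

**Definition 1 (Optimal Control Strategy [2]).** Let

$$
t_b^*=\inf\{t\ge0:I^*(t)\ge\bar I\},\qquad t_h^*=\inf\{t\ge t_b^*:\beta S^*(t)\le\gamma\}.
$$

Set $u^*=\beta S^*-\gamma$ on $[t_b^*,t_h^*)$, and $u^*=0$ at all other times.

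If the uncontrolled infection level never exceeds $\bar I$, then $u^*=0$, which is clearly optimal. Otherwise, $u^*$ solves (3) provided that $u^*\le\bar u$. The main proof uses only Definition 1 and not optimality. For completeness, we prove optimality in Section 4.4.

### 4.2 Robust Control Strategy

**Assumption 1.** The controller knows constants $\hat\beta_{\max}\ge\beta$ and $\hat\gamma_{\min}\le\gamma$. It also receives measurable, locally bounded signals with $\hat S(t)\ge S(t)$ and $\hat I(t)\ge I(t)$ for all $t\ge0$.

The signals may be either the overestimating measurements or the upper envelopes $\hat S_{\max},\hat I_{\max}$ of [7]. Under Assumption 1, the estimated growth rate satisfies

$$
\hat g(t):=\hat\beta_{\max}\hat S(t)-\hat\gamma_{\min}\ \ge\ \beta S(t)-\gamma. \tag{4}
$$

**Definition 2 (Robust Control Strategy [7]).** Let

$$
\hat t_b=\inf\{t\ge0:\hat I(t)\ge\bar I\},\qquad \hat t_h=\inf\{t\ge\hat t_b:\hat g(t)\le0\}.
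$$

Set $\hat u=\hat g$ on $[\hat t_b,\hat t_h)$, and $\hat u=0$ at all other times.

Note that $\hat u\ge0$ and $u^*\ge0$ by construction. We now prove the main theorem.

**Theorem 2** ([7, Theorem 3]). *Under Assumption 1, the system (1) with input $\hat u$ satisfies*

$$
I(t)\le\bar I\qquad\text{and}\qquad \hat u(t)\ge u^*(t)\qquad\text{for all } t\ge0 .
$$

*In particular, $\hat u$ is feasible whenever the rate it requests does not exceed $\bar u$.*

**Proof.** Write $\tau=\hat t_b$. Both inputs vanish before $\min\{\tau,t_b^*\}$, so the trajectories agree up to that time. If $t_b^*<\tau$, then $\hat I(t_b^*)\ge I(t_b^*)=\bar I$, contrary to the definition of $\tau$. Hence, $\tau\le t_b^*$, and up to time $\tau$ we have $x=x^*$ and $I\le\bar I$. If $\tau=\infty$, we are done.

Otherwise,

$$
\hat u(t)\ge\beta S(t)-\gamma\qquad\text{for all } t\ge\tau. \tag{5}
$$

Before $\hat t_h$, this is (4). At $\hat t_h$, the right side is nonpositive by (4) and continuity, and it decreases afterwards. By (5), $I$ is nonincreasing after $\tau$, so $I\le I(\tau)\le\bar I$ from then on.

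Since $\hat u\ge0$, it remains to consider a time $t$ with $u^*(t)>0$. Then $t\ge\tau$, and $\beta S^*>\gamma$ throughout $[0,t]$. As $u^*$ equals either $0$ or $\beta S^*-\gamma$, the state $I^*$ is nondecreasing on $[0,t]$. Thus, $I\le I(\tau)\le I^*$ on $[\tau,t]$, and (2) gives

$$
S(t)\ \ge\ S(\tau)\,e^{-\beta I(\tau)(t-\tau)}\ \ge\ S^*(t).
$$

By (5), we conclude that $\hat u(t)\ge\beta S(t)-\gamma\ge\beta S^*(t)-\gamma=u^*(t)$. $\square$

Geometrically, $\ln S$ is convex after $\tau$, while $\ln S^*$ is concave before herd immunity. Their common tangent at $\tau$ separates them.

**Remark 1.** The proof uses only that $\hat u=0$ before $\hat t_b$ and that $\hat u\ge\max\{0,\beta S-\gamma\}$ from then on. It does not require $\hat t_h$ to be finite or the signals to be continuous. It therefore also covers the time-varying parameter bounds of [8]. It covers as well the rate $\hat\beta_{\max}\hat S_{\max}$ printed in [7, Definition 1], where the term $-\hat\gamma_{\min}$ used in that paper's proofs is missing.

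### 4.3 Additional Control Cost

The remaining results use the standing assumption of [7]. Let $\rho=\gamma/\beta$.

**Assumption 2.** The uncontrolled infection level exceeds $\bar I$ at some time, and $\bar u\ge\beta s_b-\gamma$, where $s_b=S^*(t_b^*)$.

Under Assumption 2, we have $s_b>\rho$, since otherwise the uncontrolled infection level could not rise after $t_b^*$. On $[t_b^*,t_h^*)$, we have $I^*=\bar I$ and $S^*(t)=s_be^{-\beta\bar I(t-t_b^*)}$. Hence, $t_b^*<t_h^*<\infty$, $S^*(t_h^*)=\rho$, and $u^*\le\bar u$.

**Corollary 1.** *Under Assumptions 1 and 2, we have $\hat t_b\le t_b^*<t_h^*\le\hat t_h$. The additional cost $\mathcal C=J(\hat u)-J(u^*)$ satisfies*

$$
\mathcal C=\int_{\hat t_b}^{t_b^*}\hat g\,dt+\int_{t_b^*}^{t_h^*}(\hat g-\beta S^*+\gamma)\,dt+\int_{t_h^*}^{\hat t_h}\hat g\,dt\ \in[0,\infty].
$$

*If $\hat S(t)\le\hat S(\hat t_b)$ for all $t\ge\hat t_b$, then $\mathcal C\le\hat g(\hat t_b)(\hat t_h-\hat t_b)$.*

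**Proof.** By Theorem 2, $\hat u\ge u^*>0$ on $[t_b^*,t_h^*)$, so this interval lies in $[\hat t_b,\hat t_h)$. Splitting the integral of $\hat u-u^*\ge0$ gives the identity. The upper bound follows from $\mathcal C\le J(\hat u)$ and $\hat g\le\hat g(\hat t_b)$. $\square$

Corollary 1 recovers [7, Theorem 4], whose proof uses the same condition on the susceptible estimate. The upper bound stated there reduces to the one above because $\beta S^*(t_h^*)=\gamma$. Theorem 2 and Corollary 1 answer Problem 2.

### 4.4 Input Saturation and Spreading Behavior

The proviso on $\bar u$ in Theorem 2 cannot be dropped, even under Assumption 2. With exact states and $\hat\gamma_{\min}=\gamma$, the strategy requests $\hat\beta_{\max}s_b-\gamma$ at time $t_b^*$. This exceeds any finite $\bar u$ once $\hat\beta_{\max}$ is large. We show that clipping the input is enough.

We work in the $(S,I)$ plane, a standard device in this area [1,3,4]. Under Assumption 2, let $\kappa(s)=\beta s-\gamma$ for $\rho<s\le s_b$, and let $\kappa(s)=0$ otherwise. Then $u^*=\kappa(S^*)$ and $0\le\kappa\le\bar u$. Define

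$$
\Phi(s)=I(0)+\int_s^{S(0)}\frac{\beta\sigma-\gamma-\kappa(\sigma)}{\beta\sigma}\,d\sigma,\qquad 0<s\le S(0).
$$

Along any trajectory, $I-\Phi(S)$ starts at zero, and (1) gives

$$
\frac{d}{dt}\big(I-\Phi(S)\big)=\big(\kappa(S)-u\big)I. \tag{6}
$$

In particular, $I^*=\Phi(S^*)$. The integrand defining $\Phi$ is positive above $s_b$, zero on $[\rho,s_b]$, and negative below $\rho$. Therefore, $\Phi\le\Phi(s_b)=\bar I$, with equality on $[\rho,s_b]$.

**Lemma 1.** *Under Assumption 2, any trajectory with $I\le\Phi(S)$ on $[0,T]$ satisfies $S\ge S^*$ on $[0,T]$.*

**Proof.** Let $G(s)=-\beta s\Phi(s)$, so that $\dot S\ge G(S)$ and $\dot S^*=G(S^*)$. On $[0,T]$, both states stay in a compact subinterval of $(0,S(0)]$, where $G$ has a Lipschitz constant $K$. Hence, $d=\max\{S^*-S,0\}$ satisfies $\dot d\le Kd$ and $d(0)=0$. Grönwall's inequality gives $d=0$. $\square$

**Theorem 3.** *Under Assumptions 1 and 2, apply $u=\min\{\hat u,\bar u\}$, where $\hat u$ is computed along the resulting trajectory and $\bar u=\infty$ is allowed. Then $u$ is feasible, and*

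$$
u(t)\ge u^*(t),\qquad S(t)\ge S^*(t)\qquad\text{for all } t\ge0.
$$

**Proof.** Clipping affects neither the first paragraph of the proof of Theorem 2 nor the derivation of (5). Before $\hat t_b$, we have $S=S^*>s_b$, so $\kappa(S)=0$. From $\hat t_b$ on, (5) gives

$$
u\ge\min\big\{\bar u,\max\{0,\beta S-\gamma\}\big\}\ge\kappa(S).
$$

Thus, (6) yields $I\le\Phi(S)\le\bar I$ at all times, and Lemma 1 yields $S\ge S^*$. If $u^*(t)>0$, then $t\ge\hat t_b$, and $u(t)\ge\min\{\bar u,\beta S^*(t)-\gamma\}=u^*(t)$. $\square$

Theorem 3 answers Problem 3. Since $I+R=1-S$, it also extends the comparison of cumulative infections in [7, Corollary 4] from $[0,t_h^*]$ to all times.

Finally, Lemma 1 confirms that $u^*$ is optimal. The result and the idea of integrating $\dot I/I$ come from [2].

**Proposition 1.** *Under Assumption 2, $u^*$ is the unique solution of (3), up to changes on a null set.*

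**Proof.** The input $u^*$ is feasible because $I^*=\Phi(S^*)\le\bar I$ and $0\le\kappa\le\bar u$. Let $u$ be any feasible input. While $S>s_b$, (6) gives $I\le\Phi(S)$. While $\rho\le S\le s_b$, we have $I\le\bar I=\Phi(S)$. By Lemma 1, $S\ge S^*$ for as long as $S\ge\rho$. Since $S^*>\rho$ before $t_h^*$, this includes all of $[0,t_h^*]$. Taking logarithms in (2) gives

$$
J(u)-J(u^*)=\beta\int_0^{t_h^*}(S-S^*)\,dt+\ln\frac{\bar I}{I(t_h^*)}+\int_{t_h^*}^\infty u\,dt,
$$

and each term is nonnegative. If all three vanish, then $S=S^*$ on $[0,t_h^*]$. By (1), we then have $I=I^*$ and $u=u^*$ almost everywhere on that interval. Afterwards, $u=0=u^*$ almost everywhere. $\square$

## 5 Conclusion

We proved the threshold and dominance guarantees of [7] by comparing both infection levels with their common value at the start of the conservative intervention. For outbreaks in which the input bound admits the optimal strategy, a separate phase-plane comparison showed that both guarantees survive saturation. The control results assume constant true parameters and estimates that always err on the pessimistic side. Time-varying dynamics and estimates that occasionally understate the epidemic remain for future work.
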